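\documentclass{amsart}
\usepackage[a4paper,margin=3.2cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem,algorithm}
\setlist[description]{leftmargin=*}

\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}

\newcommand{\norm}[1]{\left\Vert#1\right\Vert}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\dist}{\mathrm{d}}
\newcommand{\stress}{\operatorname{Stress}}
\newcommand{\OPT}{\mathrm{OPT}}
\DeclareMathOperator{\arcosh}{arcosh}

\begin{document}

\title[Hyssop: stress-minimizing hyperbolic embedding]{Hyssop: A quasi-polynomial approximation scheme for stress-minimizing hyperbolic embedding of small-world networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We introduce hyssop (hyperbolic stress splitting and optimization), a deterministic method for hyperbolic embedding that comes within a factor $1+\varepsilon$ of the global minimum of stress. For fixed dimension, curvature and $\varepsilon$, it runs in quasi-polynomial time on every connected unweighted network of polylogarithmic diameter. In the hyperbolic plane the same holds for arbitrary real dissimilarities between $1$ and $\operatorname{polylog} n$, up to an inverse-polynomial additive term. We also show that quasi-polynomial time is necessary: Under the Exponential Time Hypothesis, there is a fixed $\varepsilon$ for which no polynomial-time method exists, even in the plane and for networks of diameter at most $\log n$.
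\end{abstract}

\maketitle

\section{Introduction}

Hyperbolic embeddings of networks serve for visualization \cite{Wal} and for estimating shortest-path distances \cite{Zhao,CK}. Their quality is commonly measured by \emph{stress}, the least-squares error of the embedded distances. Stress is not convex, and the methods that minimize it directly have no guarantee of getting close to the global minimum. With their method \texttt{hydra}, Keller-Ressel and Nargang \cite{KN} replaced stress by a proxy, called strain, which one Eigendecomposition minimizes over the ambient Lorentz space. They evaluate the result by its stress, on networks embedded into the hyperbolic plane, and they improve it by a local search for lower stress. This leaves open how close to the minimum of stress an algorithm can provably get, and at what cost.

Here, we answer this question for small-world networks, by which we mean connected unweighted graphs on $n$ vertices whose diameter is polylogarithmic in $n$. In every fixed dimension and curvature, our method \texttt{hyssop} finds an embedding whose stress is within a factor $1+\varepsilon$ of the minimum, in time $\exp(\operatorname{polylog} n)$ for fixed $\varepsilon$. The error is relative, so the guarantee stays meaningful for networks that hyperbolic space fits very well. In the plane, the method also handles arbitrary real dissimilarities in a polylogarithmic range, up to a small additive term. Conversely, we show that under the Exponential Time Hypothesis some fixed accuracy requires time $n^{(\log n)^{1-o(1)}}$, already for diameter $\log n$. For polynomial diameter the same accuracy is NP-hard. These are results on computational complexity; the running time of \texttt{hyssop} is far too large for practical use.

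\section{Stress in Hyperbolic Space}

\subsection{Hyperbolic Space}
Let $x\circ y=x^{(0)}y^{(0)}-x^{(1)}y^{(1)}-\dots-x^{(d)}y^{(d)}$ be the Lorentz product on $\RR^{d+1}$. We use the hyperboloid $\cH_d=\{x: x\circ x=1,\ x^{(0)}>0\}$, which has curvature $-\kappa$ under the distance
\[\dist^\kappa(x,y)=\kappa^{-1/2}\arcosh(x\circ y).\]
We write $\dist=\dist^1$, and $[x,y]$ for the geodesic segment. We need four standard facts about $(\cH_d,\dist)$; see \cite{BH} for background and \cite{FLS} for (H2).
\begin{enumerate}[label=(H\arabic*),leftmargin=*]
\item Every geodesic triangle contains a point within distance $1$ of all three sides. Moreover, with an absolute constant,
\[\dist(x,y)+\dist(z,w)\le\max\{\dist(x,z)+\dist(y,w),\ \dist(x,w)+\dist(y,z)\}+O(1).\]
\item Ptolemy's inequality holds: $\dist(x,w)\dist(y,z)\le \dist(x,y)\dist(z,w)+\dist(x,z)\dist(y,w)$.
\item A segment at distance $\delta>0$ from $z$ is seen from $z$ inside a cone of half-angle $\arcsin(1/\cosh\delta)$, the angle of parallelism.
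\item A $\frac12$-separated set has at most $C_d(1+\ell)e^{(d-1)\delta}$ points within distance $\delta$ of a segment of length $\ell$.
\end{enumerate}

\subsection{The Embedding Problem}
The input is a symmetric $n\times n$ matrix $D=[d_{ij}]$, $n\ge2$, with zero diagonal and
\begin{equation}\label{eq:range}
1\le d_{ij}\le\Delta\qquad(i\ne j).
\end{equation}
The triangle inequality is not assumed. For a network, $D$ is the matrix of shortest-path distances and $\Delta$ is the diameter. We set
\[\stress(x)^2=\sum_{i,j=1}^n\big(\dist^\kappa(x_i,x_j)-d_{ij}\big)^2,\qquad \OPT=\min_{x\in\cH_d^n}\stress(x)^2 .\]
The minimum is attained, because the sublevel sets are compact once $x_1$ is fixed.

\subsection{Relation to earlier work and new ideas}
Earlier results fall into three groups.
\begin{itemize}[leftmargin=*]
\item \textbf{Hyperbolic methods.} The methods of \cite{Wal,Zhao,CK} minimize stress locally. The spectral methods \cite{DGRS,KN,KN2} recover exact configurations, and \cite{TD} uses a semidefinite relaxation. None of them comes with an approximation ratio for stress.
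\item \textbf{Additive approximation schemes.} The closest work is by Demaine et al.~\cite{DHKLU}, on Euclidean stress with Kamada--Kawai weights. They obtain additive error $\varepsilon n^2$ from the algorithm for dense constraint problems in \cite{MS}. For graphs of small diameter this is a relative error, since a volume argument shows that the Euclidean optimum is $\Omega(n^2/\Delta^d)$. Further Euclidean guarantees with additive terms are given in \cite{BCHJL,ABH}. The additive method carries over to $\cH_d$, but the lower bound on the optimum does not; see Section~\ref{sec:limits}.
\item \textbf{Relative guarantees for other problems.} Ailon and Charikar \cite{AC} approximate the least squared error of a tree metric within $O(\log n\log\log n)$. Bhore et al.~\cite{BDMN} give an approximation scheme for the number of incorrect distances in Euclidean space of fixed dimension.
\end{itemize}
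We know of no earlier relative-error approximation scheme for hyperbolic stress.

The main new ingredient is a separator theorem (Proposition~\ref{prop:sep}). For integer data, and for real data in the plane, it provides a balanced partition from a short list that can be read off $D$. In the unknown optimal embedding, a few balls meet nearly all segments between the two parts. The number of exceptions is a small fraction \emph{of the optimal squared stress}, rather than of $n^2$.

Several other ingredients adapt known ideas. Dynamic programming with portals is due to Arora \cite{Aro}; see \cite{KL,KB,KOSW} for portals and separators in hyperbolic space. Lemma~\ref{lem:serve} is in the spirit of the core congestion theorem of \cite{CDV}. Low-rank expansions between separated cells come from the fast multipole method \cite{GR}. Lemma~\ref{lem:svd} is a variant of the cost-preserving truncations in \cite{FSS,CEMMP}. The lower bound draws on the link between tree fitting and clustering \cite{AC}, and on the fact that long-edged trees embed well into $\cH_2$ \cite{Sar}.

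\section{An approximation scheme for hyperbolic stress}

\subsection{The hyssop algorithm}
The method is displayed as Algorithm~\ref{algo}. Its numerical parameters are fixed in \eqref{eq:par} and \eqref{eq:q}. It has three stages:
\begin{itemize}
\item Steps A1 and A2 discretize the space and list the allowed ways of splitting a set of objects in two.
\item Steps B1 and B2 replace the stress between the two parts by a surrogate. Like \texttt{hydra}, they use that $\cosh\dist(x,y)=x\circ y$ has rank $d+1$. Where the distance varies little, it is close to a polynomial in $x\circ y$, and so it too has nearly low rank.
\item The surrogate depends on each part only through a few sums over its points. Step C keeps track of these sums and minimizes over all recursive splittings and all positions at once.
\end{itemize}

\begin{algorithm}[!htb]
\caption{\texttt{hyssop}$(D,d,\kappa,\varepsilon,\tau)$}\label{algo}
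\begin{description}
\item[Step A1] (`Discretization') Multiply $D$ by $\sqrt\kappa$ and work in curvature $-1$. Let $\Omega$ be a closed ball of radius $R$ and $\cN\subset\Omega$ a $\gamma$-dense grid. Let $\Pi$ be a maximal $\frac12$-separated subset of $\cN$; its elements are the \emph{portals}. For each portal $p$, fix $O_d(\omega^{-d})$ \emph{beacons} that are $\omega$-dense in the ball of radius $3$ around $p$.
\item[Step A2] (`Splits') A partition $S=A\cup B$ of a set of indices is \emph{admissible} if $|A|,|B|\ge\alpha|S|$ and, for some $a,b\in S$, the set $A$ is an initial segment of $S$ sorted by $d_{ia}-d_{ib}$ (ties broken by index). A \emph{split} $\sigma=(A,B,\Gamma)$ consists of an admissible partition and a set $\Gamma$ of at most $q$ portals.
\item[Step B1] (`Kernel') Given $\Gamma$, partition $\cN$ into \emph{cells} by the values $\lfloor \dist(x,z)/\omega\rfloor$, where $z$ runs through the beacons of the portals in $\Gamma$. A pair of cells $(P,Q)$ is \emph{resolved} if $\dist$ varies by at most $\zeta$ on $P\times Q$. With $\delta_0=\min_{P\times Q}\dist$, define on $P\times Q$
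\[K(x,y)=\begin{cases}0&\text{if $(P,Q)$ is not resolved},\\ \delta_0&\text{if it is resolved and }\delta_0\le\mu/4,\\ T(x\circ y)&\text{if it is resolved and }\delta_0>\mu/4,\end{cases}\]
where $T$ is the Taylor polynomial of $\arcosh$ at $\cosh\delta_0$ of degree $k_0$.
\item[Step B2] (`Surrogate') Let $D_\sigma=[d_{ij}]$ and $K_\sigma(x)=[K(x_i,x_j)]$, indexed by $A\times B$. Let $\widetilde D_\sigma$ be the singular value decomposition of $D_\sigma$ truncated to rank $s$. Let $U_\sigma(x)$ count the pairs in $A\times B$ whose pair of cells is not resolved. Set
\[\Phi_\sigma(x)=\norm{D_\sigma}_F^2-2\langle\widetilde D_\sigma,K_\sigma(x)\rangle+\norm{K_\sigma(x)}_F^2+4R^2U_\sigma(x).\]
\item[Step C] (`Optimization') A \emph{plan} is a binary tree of splits that divides $\{1,\dots,n\}$ into singletons. Minimize $\sum_{\sigma\in\text{plan}}\Phi_\sigma(x)$, up to rounding, over all plans and all $x\in\cN^n$ by the recursion \eqref{eq:dp}.
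\item[Return] The minimizing points $x_1,\dots,x_n\in\cH_d$.
\end{description}
\end{algorithm}

We count operations on real numbers; finite precision is discussed after the proof of Theorem~\ref{thm:main}. The proofs are given in Appendix~\ref{app}.

\begin{thm}[Near-Optimal Stress]\label{thm:main}
Let $d\ge2$, $\kappa>0$ and $\varepsilon,\tau\in(0,1)$, and let $D$ satisfy \eqref{eq:range}. Assume that
\begin{enumerate}[label=\textup{(\alph*)}]
\item all $d_{ij}$ are integers, or
\item $d=2$.
\end{enumerate}
Then \texttt{hyssop} returns points of $\cH_d$ with
\[\stress(x)^2\le(1+\varepsilon)\OPT+\tau .\]
It uses at most $\exp(M^C)$ operations, where $C$ depends only on $d$ and
\[M=2+\Delta+\kappa^{1/2}+\kappa^{-1/2}+\varepsilon^{-1}+\log(n/\tau).\]
\end{thm}

For networks, the additive term can be removed.

\begin{cor}[Small-World Networks]\label{cor:net}
Fix $d\ge2$ and $\kappa>0$. For every connected unweighted graph of diameter $\Delta$ and every $\varepsilon\in(0,1)$, an embedding with $\stress(x)^2\le(1+\varepsilon)\OPT$ can be computed in $\exp\big(O((\Delta+\varepsilon^{-1}+\log n)^C)\big)$ operations.
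\end{cor}

The Exponential Time Hypothesis (ETH) states that for some $c>0$, 3-SAT with $k$ variables cannot be decided in time $O(2^{ck})$.

\begin{thm}[Necessity of Quasi-Polynomial Time]\label{thm:lower}
There is an absolute constant $\varepsilon_0>0$ with the following property. Fix $d\ge2$, $\kappa>0$ and $c\in(0,1)$, and consider the task of embedding a connected unweighted graph with $\stress(x)^2\le(1+\varepsilon_0)\OPT$.
\begin{enumerate}[label=\textup{(\alph*)}]
\item Under ETH, the task cannot be solved in time $\exp(O((\log n)^{2-c}))$ for graphs of diameter at most $\log n$.
\item The task is NP-hard for graphs of diameter at most $n^c$.
\end{enumerate}
\end{thm}

\subsection{Consequences and extensions}
Two further statements follow under the assumptions of Theorem~\ref{thm:main}.
\begin{description}
\item[Stable recovery] Suppose that $D=D^*+\Xi$, where $D^*$ is the distance matrix of points in $\cH_d$ and $\Xi$ is arbitrary noise. Then $\OPT\le\norm{\Xi}_F^2$. Hence the distance matrix of the output differs from $D^*$ by at most $(2+\varepsilon)\norm{\Xi}_F+\sqrt\tau$ in Frobenius norm. The diameter does not enter this bound, and the points need not be in general position.
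\item[Unknown curvature] One can also optimize over $\kappa$ in a fixed compact subinterval of $(0,\infty)$. An optimal configuration has diameter at most $10\Delta$, by Lemma~\ref{lem:ball}. Increasing $\sqrt\kappa$ by a factor of at most $1+\xi$ therefore changes its squared stress by at most $200\Delta^2n^2\xi$. Trying a geometric grid with $\xi=\tau/(200\Delta^2n^2)$ gives the same guarantee with $2\tau$ in place of $\tau$.
\end{description}

\subsection{Remarks on additive and relative error}\label{sec:limits}
Small-world networks can have $\OPT$ far below $n^2$. Take the complete binary tree of depth $h$, replace every edge by a path of length $h$, and attach $4^h$ new leaves to each of its $2^h$ ends. Then $n\sim8^h$ and $\Delta=O(\log^2n)$. In the upper half-plane model with $\kappa=1$, place the leaves at the end with binary address $(b_1,\dots,b_h)$ at the point $\big(\sum_kb_ke^{-kh},\,e^{-h(h+1)-1}\big)$. Place all other vertices at any one of these points.

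If two addresses first differ at position $k$, their points have distance $2h(h+1-k)+2+O(e^{-h})$, which is correct up to $O(e^{-h})$. Leaves at the same end have error $2$, and the remaining pairs have error $O(h^2)$. Summing gives $\OPT=O(n^{5/3})$. An additive error $\varepsilon n^2$ thus yields a relative guarantee only if $\varepsilon=O(n^{-1/3})$. The time bound of \cite{MS} is then exponential in a power of $n$.

\section{Discussion}

For small-world networks in fixed dimension and curvature, near-optimal stress can be reached in quasi-polynomial time, and under ETH it cannot be reached in polynomial time. In particular, under ETH no proxy and no initialization rule can make a polynomial-time method $(1+\varepsilon_0)$-optimal on all such networks.

We do not determine the best exponent of $\log n$ in the running time. The scheme also makes no claim for non-integer data in dimension $d\ge3$. Assumptions (a) and (b) enter only in Proposition~\ref{prop:sep}, so the scheme applies to any other class of inputs for which that proposition holds.

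\appendix
\section{Theoretical Results}\label{app}

In Sections \ref{sec:disc}--\ref{sec:dp} we use the units of Step A1. Thus the curvature is $-1$ and, with $\lambda=\sqrt\kappa$, we have $\lambda\le d_{ij}\le\lambda\Delta$. In case (a), all $d_{ij}$ lie in $\lambda\mathbb Z$. The permitted additive error becomes $\kappa\tau$. We set
\begin{equation}\label{eq:par}
\begin{gathered}
R=5\lambda\Delta+1,\qquad \mu=\min(1,\lambda),\qquad \eta=\frac{\varepsilon}{20},\qquad \gamma=\frac{\mu^2\tau}{60Rn^2},\qquad \zeta=\frac{\eta\mu}{25},\\
\omega=\frac{\zeta}{48R},\qquad k_0=\Big\lceil\log_2\frac{7R}{\gamma}\Big\rceil,\qquad m_0=d+7,\qquad\alpha=\frac1{16m_0^4}.
\end{gathered}
\end{equation}
Throughout, $C$ denotes constants that depend only on $d$, and
\[X\lesssim Y\quad\text{means}\quad X\le M^CY.\]
Thus $R$, $1/\omega$, $k_0$ and $\log n$ are all $\lesssim1$. For a configuration $x$, we write
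\[e_{ij}=\dist(x_i,x_j)-d_{ij},\qquad E_S(x)=\sum_{i<j,\ i,j\in S}e_{ij}^2,\qquad E(x)=\tfrac12\stress(x)^2 .\]
For points of $\Omega$ we have $|e_{ij}|\le2R$.

\subsection{Discretization}\label{sec:disc}

\begin{lem}\label{lem:ball}
Every optimal configuration lies in a ball of radius $5\lambda\Delta$. Consequently, some $x^*\in\cN^n$ satisfies $2E(x^*)\le\OPT+8R\gamma n^2$.
\end{lem}
\begin{proof}
Placing all points at one location shows that $\OPT\le(n\lambda\Delta)^2$. So in an optimal configuration, some row $e_a$ of errors has Euclidean norm at most $\sqrt n\lambda\Delta$. Moving $x_i$ to $x_a$ would turn $e_{ij}$ into $e_{aj}+d_{aj}-d_{ij}$ for $j\ne i$. By optimality, $\norm{e_i}\le2\sqrt n\lambda\Delta$. Averaging
\[\dist(x_i,x_a)\le2\lambda\Delta+|e_{ij}|+|e_{aj}|\]
over $j$ gives the first claim. Now move the configuration into $\Omega$ by an isometry and round it to $\cN$. Each $e_{ij}^2$ changes by at most $2\gamma\cdot4R$.
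\end{proof}

A cubic grid in the last $d$ coordinates gives $|\cN|\le\exp(M^C)$.

\subsection{The separator theorem}
A portal \emph{serves} a pair $x,y\in\Omega$ if it lies within distance $2$ of $[x,y]$. A set of portals serves a pair if one of its elements does. Note that $\Omega$ is convex and that each of its points is within distance $1$ of a portal.

\begin{prop}\label{prop:sep}
Assume (a) or (b) of Theorem~\ref{thm:main}. Let $x\in\Omega^n$, $\theta\in(0,1]$ and $|S|\ge2$. There are an admissible partition $S=A\cup B$ and a set $\Gamma$ of at most $M^{C_1}/\theta$ portals that serves all but $\theta E_S(x)$ of the pairs $(x_i,x_j)$, $i\in A$, $j\in B$. The constant $C_1$ depends only on $d$.
\end{prop}

The proof uses three lemmas. The first serves most pairs of an arbitrary family.

\begin{lem}\label{lem:serve}
Let $y_1,\dots,y_m\in\Omega$ and $\theta\in(0,1]$. There is a set $\Gamma$ of $\lesssim1/\theta$ portals that, for every $x\in\Omega$, serves all but $\theta m$ of the pairs $(x,y_j)$.
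\end{lem}
\begin{proof}
By (H4), any pair is served by at most $J\lesssim1$ portals. Fix $o\in\Omega$. Let $\Gamma$ consist of the portals that serve at least $\theta m/J$ of the pairs $(o,y_j)$. Then $|\Gamma|\le J^2/\theta$. By (H1), for each $j$ some portal serves all three pairs $(o,x)$, $(o,y_j)$ and $(x,y_j)$. If $\Gamma$ does not serve $(x,y_j)$, this portal lies outside $\Gamma$. At most $J$ portals serve $(o,x)$, and each of those outside $\Gamma$ accounts for fewer than $\theta m/J$ indices $j$.
\end{proof}

The second lemma says that the distances of separated points in $\cH_d$ cannot be those of a star. Set
\[g=\frac{(1-e^{-\lambda/4})^2}{4m_0},\qquad\text{so that}\qquad 1/g\lesssim1\quad\text{and}\quad 2g\le\min(\lambda/4,1/2).\]

\begin{lem}\label{lem:rank}
Among any $m_0$ points of $\cH_d$ with mutual distances $\delta_{ij}\ge\lambda/2$, there are four distinct ones with $(\delta_{ja}-\delta_{jb})-(\delta_{ia}-\delta_{ib})>2g$.
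\end{lem}
\begin{proof}
Suppose not. Then for any four of the points, the lengths of their three perfect matchings differ by at most $2g$. Fix two points $a,b$ and put $r_i=\frac12(\delta_{ia}+\delta_{ib}-\delta_{ab})$ for the others. For $i\neq j$,
\[r_i+r_j-\delta_{ij}=\tfrac12(\delta_{ia}+\delta_{jb}-\delta_{ij}-\delta_{ab})+\tfrac12(\delta_{ib}+\delta_{ja}-\delta_{ij}-\delta_{ab})\in[-2g,2g].\]
Hence $r_i+r_j\ge\lambda/4$, and we can keep $d+4$ points with $r_i\ge\lambda/8$. On these, consider the matrix with entries
\[e^{-r_i-r_j}\big(\cosh(r_i+r_j)-\cosh\delta_{ij}\big).\]
Its rank is at most $2+(d+1)$. Its off-diagonal entries have modulus at most $2g\cdot e^{2g}/2\le2g$. Its diagonal entries equal $\frac12(1-e^{-2r_i})^2\ge2gm_0$. The matrix is therefore strictly diagonally dominant and has rank $d+4$, a contradiction.
\end{proof}

For indices $a,b$, we compare the observed and the embedded differences of distances:
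\[\psi_i=d_{ia}-d_{ib},\qquad\Psi(z)=\dist(z,x_a)-\dist(z,x_b),\qquad\nu_i=\Psi(x_i)-\psi_i=e_{ia}-e_{ib}.\]

\begin{lem}\label{lem:spread}
Let $m=|S|\ge m_0$ and $E_S(x)\le(gm/8m_0)^2$. There are $a,b\in S$ and real numbers $u,v$ with $v-u\ge g$ such that
\begin{equation}\label{eq:V}
x_a\ne x_b,\qquad V:=\sum_{i\in S}\nu_i^2\le\frac{16m_0E_S(x)}{m},
\end{equation}
and such that $A=\{i\in S:\psi_i\le t\}$, $B=S\setminus A$ is admissible for every $t\in[u,v)$.
\end{lem}
\begin{proof}
Let $I$ be a uniformly random subset of $S$ of size $m_0$. The mean of $E_I(x)$ is at most $m_0^2E_S(x)/m^2\le g^2/64$. The mean of $\sum_{a\in I}\sum_{j\in S}e_{aj}^2$ is $2m_0E_S(x)/m$. By Markov's inequality, with probability at least $\frac12$ neither quantity exceeds four times its mean.

In that event, $|e_{ij}|\le g/4$ within $I$, so these points have mutual distances at least $\lambda/2$. Any two distinct $a,b\in I$ satisfy \eqref{eq:V}. By Lemma~\ref{lem:rank}, $I$ contains distinct $a,b,i,j$ with $\psi_j-\psi_i\ge g$. A uniformly random ordered quadruple of distinct elements of $S$ thus has both properties with probability at least $1/(2m_0^4)=8\alpha$. So for some $a,b$ satisfying \eqref{eq:V}, at least
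\[8\alpha(m-2)(m-3)\ge2\alpha m^2\]
ordered pairs $(i,j)$ have $\psi_j-\psi_i\ge g$.

Let $k=\lceil\alpha m\rceil$. Let $u$ be the $k$-th smallest and $v$ the $k$-th largest of the $\psi_i$. If $v-u<g$, each of the pairs above has $\psi_i<u$ or $\psi_j>v$. There are at most $2(k-1)m<2\alpha m^2$ such pairs. Hence $v-u\ge g$. For $t\in[u,v)$, both $A$ and $B$ have at least $k$ elements.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:sep}]
It suffices to find an admissible partition, a set $\Gamma_0$ of $\lesssim1$ portals, and $\lesssim1$ rectangles $W_k\times Z_k\subset S\times S$ with two properties:
\begin{itemize}
\item every pair in $A\times B$ that is not served by $\Gamma_0$ lies, in one of its two orders, in a rectangle;
\item $\sum_k|W_k||Z_k|\le M^CE_S(x)$.
\end{itemize}
Indeed, we then apply Lemma~\ref{lem:serve} to each nonempty $Z_k$ with $\theta/M^C$ in place of $\theta$, and add the resulting portals to $\Gamma_0$.

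Let $m=|S|$. If $m<m_0$, take any admissible partition and one portal for each pair. If $E_S(x)>(gm/8m_0)^2$, take any admissible partition and the single rectangle $S\times S$. Otherwise, let $a,b,u,v$ be as in Lemma~\ref{lem:spread}, and note that $mV\lesssim E_S(x)$.

\emph{Case (a): integer data.} Take $t=u$. Since all $\psi_i$ lie in $\lambda\mathbb Z$, we have $\psi_j-\psi_i\ge\lambda$ on $A\times B$. The set $W=\{i\in S:|\nu_i|>\lambda/4\}$ has at most $16V/\lambda^2$ elements, so we may use the rectangle $W\times S$. Every remaining pair in $A\times B$ satisfies
\[\Psi(x_j)-\Psi(x_i)\ge\lambda/2 .\]
Let $\delta$ be the distance between $[x_i,x_j]$ and $[x_a,x_b]$, and suppose that $\delta>0$. Up to sign, the gradient of $\Psi$ is the difference of the unit vectors pointing to $x_a$ and to $x_b$. By (H3), its norm along $[x_i,x_j]$ is at most $2/\cosh\delta$. Hence $\lambda/2\le4R/\cosh\delta$. In all cases, $\delta\le\log(16R/\lambda)$. Let $\Gamma_0$ consist of the portals within distance $1+\log(16R/\lambda)$ of $[x_a,x_b]$. It serves all remaining pairs, and $|\Gamma_0|\lesssim1$ by (H4).

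\emph{Case (b): the plane.} We first show that for each $t\in\RR$, the pairs whose segment meets the level set $\{\Psi=t\}$ can be served by $\lesssim1$ portals. Let $\ell=\dist(x_a,x_b)>0$. The level set is empty unless $|t|\le\ell$. Let $z$ lie on it, at distance $r>0$ from $x_a$, and let $\vartheta\in[0,\pi]$ be the angle at $x_a$ between $z$ and $x_b$. Since $\dist(z,x_b)=r-t$, the law of cosines gives
\[\cos\vartheta=\cos\vartheta_\infty+\frac{\cosh\ell-\cosh t}{\sinh\ell}\cdot\frac{e^{-r}}{\sinh r},\qquad\vartheta_\infty:=\arccos\frac{\cosh\ell-e^{-t}}{\sinh\ell}.\]
The first fraction lies in $[0,1]$. Let $z'$ be the point at distance $r$ from $x_a$ with angle $\vartheta_\infty$, on the same side as $z$. For angles in $[0,\pi]$ we have $1-\cos(\vartheta-\vartheta_\infty)\le|\cos\vartheta-\cos\vartheta_\infty|$. Therefore
\[\cosh\dist(z,z')-1=\sinh^2r\,\big(1-\cos(\vartheta-\vartheta_\infty)\big)\le e^{-r}\sinh r\le\tfrac12 ,\]
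and $\dist(z,z')<1$. So the part of the level set in $\Omega$ lies within distance $1$ of two segments of length $2R$ that start at $x_a$. The portals within distance $2$ of these segments suffice, and (H4) bounds their number.

Next we choose the threshold $t$. Put the mass $1/m+\nu_i^2/V$ at the real number $\Psi(x_i)$ for each $i\in S$, omitting the second term if $V=0$. The total mass is at most $2$. Let $\Lambda=24/g$. By the Hardy--Littlewood maximal inequality, the $t$ for which some interval $[t-\rho,t+\rho]$, $\rho>0$, has mass above $\Lambda\rho$ form a set of measure at most $12/\Lambda<g$. Choose $t\in[u,v)$ outside this set. Define
\[\rho_k=\frac{2^k}{2\Lambda m},\qquad Z_k=\{i\in S:|\Psi(x_i)-t|\le\rho_k\},\qquad 0\le k\le k_1,\]
where $k_1\lesssim1$ is the first index with $\rho_{k_1}\ge3R$. Then
\[|Z_k|\le\Lambda\rho_km,\qquad\sum_{i\in Z_k}\nu_i^2\le\Lambda\rho_kV,\qquad Z_0=\emptyset,\qquad Z_{k_1}=S.\]

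Call $i$ \emph{misplaced} if $i\in A$ and $\Psi(x_i)>t$, or if $i\in B$ and $\Psi(x_i)<t$. A misplaced index has $|\nu_i|\ge|\Psi(x_i)-t|$. Let $W_k$ be the set of misplaced indices in $Z_k\setminus Z_{k-1}$. Then $|W_k|(\rho_k/2)^2\le\Lambda\rho_kV$, and so
\[|W_k||Z_k|\le4\Lambda^2mV\lesssim E_S(x).\]
Let $\Gamma_0$ serve all pairs whose segment meets one of the level sets $\{\Psi=t\pm\rho_k\}$. Consider a pair in $A\times B$ that it does not serve. By continuity of $\Psi$, both indices lie in the same set $Z_k\setminus Z_{k-1}$, with values of $\Psi$ on the same side of $t$. One of them is then misplaced, and the pair lies in $W_k\times Z_k$.
\end{proof}

\subsection{Accuracy of the surrogate}
We can now fix the remaining parameters:
\begin{equation}\label{eq:q}
\theta=\frac{\alpha\eta}{10R^2\log n},\qquad q=\frac{M^{C_1}}{\theta},\qquad s=r+\Big\lceil\frac{32r}{\eta^2}\Big\rceil .
\end{equation}
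Here $r$ is the rank bound of the next lemma. All of $q,r,s$ are $\lesssim1$.

\begin{lem}\label{lem:kernel}
There is $r\lesssim1$ such that the following holds for every set $\Gamma$ of at most $q$ portals and all $x,y\in\cN$.
\begin{enumerate}[label=\textup{(\roman*)}]
\item There are at most $r$ cells, and $K$ is a sum of at most $r$ products of a function of $x$ and a function of $y$. These functions are bounded by $\exp(M^C)$.
\item If $\Gamma$ serves $(x,y)$, then their pair of cells is resolved.
\item If their pair of cells is resolved, then for all $i\ne j$,
\[|K(x,y)-\dist(x,y)|\le\eta\,|\dist(x,y)-d_{ij}|+\gamma.\]
\end{enumerate}
\end{lem}
\begin{proof}
We start with (iii). If $\delta_0\le\mu/4$, then $\dist(x,y)\le\mu/2$ while $d_{ij}\ge\mu$. The left side is at most $\zeta\le\eta\mu/2$, as required.

Let $\delta_0>\mu/4$ and $z_0=\cosh\delta_0$. For $\delta\ge\delta_0$, the logarithmic derivative of $\cosh\delta-1$ is $\coth(\delta/2)\le9/\mu$. Hence
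\[0\le x\circ y-z_0\le(e^{9\zeta/\mu}-1)(z_0-1)\le\tfrac12(z_0-1).\]
On the complex disc $|z-z_0|<z_0-1$, the function $\arcosh$ is holomorphic and bounded by $\log(5e^{2R})+\pi\le7R$. By Cauchy's estimate, its $k$-th Taylor coefficient has modulus at most $7R(z_0-1)^{-k}$. The remainder is thus at most $7R\,2^{-k_0}\le\gamma$.

For (i), the cells are determined by the position of $x$ relative to $\lesssim1$ affine hyperplanes $x\circ z=\cosh(k\omega)$ in $\RR^{d+1}$. An arrangement of $h$ hyperplanes has $O_d(1+h^{d+1})$ faces \cite[Ch.~6]{Mat}, so there are $\lesssim1$ cells. On each pair of cells, $K$ is a polynomial of degree at most $k_0$ in $x\circ y$. It is therefore a combination of at most $(k_0+1)^{d+1}$ products of a monomial in $x$ and the same monomial in $y$. The bound on the functions follows from the bound on the Taylor coefficients.

For (ii), let $p\in\Gamma$ serve $(x,y)$, and let $x',y'$ lie in the cells of $x,y$. Comparison with a nearest beacon shows that $|\dist(x',z)-\dist(x,z)|\le3\omega$ for every $z$ within distance $3$ of $p$. The same holds for $y$ and $y'$. If $\dist(x,y)\le1$, we may take $z=x$ and $z=y$, which gives $|\dist(x',y')-\dist(x,y)|\le6\omega$.

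Otherwise, $[x,y]$ contains a segment $[z_1,z_2]$ of length $1$, all of whose points are within distance $3$ of $p$. Let $z_1$ be its end closer to $x$, and put $u=\dist(x,z_1)$ and $v=\dist(y,z_2)$. The triangle inequality gives $\dist(x',y')\le\dist(x,y)+6\omega$. By (H2),
\begin{align*}
\dist(x',y')&\ge\dist(x',z_2)\dist(y',z_1)-\dist(x',z_1)\dist(y',z_2)\\
&\ge(u+1-3\omega)(v+1-3\omega)-(u+3\omega)(v+3\omega)=(1-6\omega)\,\dist(x,y).
\end{align*}
In both cases, $\dist$ varies by at most $24R\omega=\zeta/2$ on the pair of cells.
\end{proof}

The data block $D_\sigma$ may have full rank. The next lemma allows us to truncate it.

\begin{lem}\label{lem:svd}
Let $G$ be a real matrix and $G_k$ its singular value decomposition truncated to rank $k$. Every matrix $K$ of rank at most $r$ satisfies
\[2|\langle G-G_s,K\rangle|\le\eta\norm{G-K}_F^2.\]
\end{lem}
\begin{proof}
Let $F=\norm{G-K}_F^2$. By the Eckart--Young theorem, $\norm{G-G_r}_F^2\le F$. So the operator norm of $G-G_s$ is at most $\sqrt{F/(s-r)}$. The matrix $K-G_r$ has rank at most $2r$ and Frobenius norm at most $2\sqrt F$, so its nuclear norm is at most $2\sqrt{2rF}$. Since $\langle G-G_s,G_r\rangle=0$,
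\[2|\langle G-G_s,K\rangle|=2|\langle G-G_s,K-G_r\rangle|\le4\sqrt{2r/(s-r)}\,F\le\eta F.\qedhere\]
\end{proof}

\begin{lem}\label{lem:sur}
Let $\sigma=(A,B,\Gamma)$ be any split, $x\in\cN^n$ and $E_\sigma=\sum_{A\times B}e_{ij}^2$. Then
\[(1-4\eta)E_\sigma-9R\gamma|A||B|\ \le\ \Phi_\sigma(x)\ \le\ (1+5\eta)E_\sigma+18R\gamma|A||B|+10R^2U_\sigma(x).\]
\end{lem}
\begin{proof}
Let $\tilde e_{ij}=K(x_i,x_j)-d_{ij}$. For a resolved pair, Lemma~\ref{lem:kernel}(iii) gives $|\tilde e_{ij}^2-e_{ij}^2|\le3\eta e_{ij}^2+9R\gamma$. For any other pair, $e_{ij}^2\le\tilde e_{ij}^2+4R^2\le5R^2$. So the quantity $\Phi'=\norm{D_\sigma-K_\sigma(x)}_F^2+4R^2U_\sigma(x)$ satisfies
\[(1-3\eta)E_\sigma-9R\gamma|A||B|\le\Phi'\le(1+3\eta)E_\sigma+9R\gamma|A||B|+5R^2U_\sigma(x).\]
By Lemmas \ref{lem:kernel}(i) and \ref{lem:svd}, $|\Phi_\sigma(x)-\Phi'|\le\eta\Phi'$. The claim follows.
\end{proof}

\subsection{Dynamic programming and the approximation guarantee}\label{sec:dp}

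\begin{proof}[Proof of Theorem~\ref{thm:main}]
Each split reduces the size of a set by a factor of at least $1/(1-\alpha)$. A plan therefore has at most $\alpha^{-1}\log n$ levels of splits. Every pair of indices is separated by exactly one of its $n-1$ splits.

\emph{Running time.} The contribution of $(i,j)\in A\times B$ to $\Phi_\sigma(x)-\norm{D_\sigma}_F^2$ is
\[-2(\widetilde D_\sigma)_{ij}K(x_i,x_j)+K(x_i,x_j)^2+4R^2\,\mathbf 1[\text{not resolved}].\]
By Lemma~\ref{lem:kernel}(i), this is a sum of at most $sr+r^2+r$ products of a function of $(i,x_i)$ and a function of $(j,x_j)$. Hence
\[\Phi_\sigma(x)=\norm{D_\sigma}_F^2+\Big\langle\sum_{i\in A}f_i^\sigma(x_i),\ \sum_{j\in B}f^\sigma_j(x_j)\Big\rangle\]
for explicit vectors $f^\sigma_i(\cdot)$ of dimension $\lesssim1$, with entries bounded by $\exp(M^C)$. Round these entries to multiples of $\exp(-M^{C'})$, with $C'$ so large that $\Phi_\sigma$ changes by at most $\gamma$. All partial sums of the rounded vectors then lie in a grid of size $\exp(M^{C''})$.

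Let $\Sigma=(\sigma_1,\dots,\sigma_t)$ be a chain of splits leading from $\{1,\dots,n\}$ to a set $S$, and let $w=(w_1,\dots,w_t)$ be grid vectors. Let $F(S,\Sigma,w)$ be the least total rounded surrogate of a plan for $S$, over all positions in $\cN^S$ such that
\[\sum_{i\in S}f_i^{\sigma_k}(x_i)=w_k\qquad(k=1,\dots,t).\]
For a singleton, this is $0$ or $\infty$, and it is found by running through $\cN$. Otherwise,
\begin{equation}\label{eq:dp}
F(S,\Sigma,w)=\min\Big\{F\big(A,(\Sigma,\sigma),(w',y')\big)+F\big(B,(\Sigma,\sigma),(w'',y'')\big)+\norm{D_\sigma}_F^2+\langle y',y''\rangle\Big\},
\end{equation}
where the minimum runs over the splits $\sigma=(A,B,\Gamma)$ of $S$, the decompositions $w=w'+w''$, and the grid vectors $y',y''$. A set has at most $n^3(|\Pi|+1)^q$ splits, and $t\lesssim1$. The whole table, and a minimizer for the root, can thus be computed in $\exp(M^C)$ operations.

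\emph{Accuracy.} Let $x^*$ be as in Lemma~\ref{lem:ball}. Apply Proposition~\ref{prop:sep} to $x^*$ recursively. By Lemma~\ref{lem:kernel}(ii), this gives a plan in which the split of each set $S$ has $U_\sigma(x^*)\le\theta E_S(x^*)$. The sets on one level are disjoint, so
\[10R^2\sum_\sigma U_\sigma(x^*)\le10R^2\theta\,\alpha^{-1}\log n\cdot E(x^*)=\eta E(x^*).\]
Apply the upper bound of Lemma~\ref{lem:sur} to this plan, and the lower bound to the output $x$ and its plan. Including the rounding errors, we obtain
\[(1-4\eta)E(x)\le(1+6\eta)E(x^*)+15R\gamma n^2 .\]
Since $(1+6\eta)/(1-4\eta)\le1+\varepsilon$, Lemma~\ref{lem:ball} yields
\[2E(x)\le(1+\varepsilon)\OPT+60R\gamma n^2\le(1+\varepsilon)\OPT+\kappa\tau.\qedhere\]
\end{proof}

For rational input, the algorithm runs on a Turing machine within the same bound times a polynomial in the input length. Take grid points and beacons with rational coordinates. Replace the thresholds $\cosh(k\omega)$ by rationals whose inverse hyperbolic cosines have gaps between $\omega/2$ and $\omega$. The comparisons in Step B1 have slack: either decision is valid when the variation lies in $(\zeta/2,\zeta]$, or when $\delta_0\in[\mu/4,\mu/3]$. A singular value decomposition of a rational matrix can be approximated in time polynomial in its size and the number of digits, and $M^C$ digits suffice throughout.

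\begin{proof}[Proof of Corollary~\ref{cor:net}]
We return to the original units. Paths, and complete graphs on at most $d+1$ vertices, embed isometrically, on a geodesic and as a regular simplex respectively. We show that $\OPT\ge c/n^2$ for every other graph, with $c=c(d,\kappa)\in(0,1)$. Theorem~\ref{thm:main} with accuracy $\varepsilon/2$ and $\tau=\varepsilon c/(2n^2)$ then gives the claim.

On a cycle with $n\ge4$, the vertices $-1,0,1,\lfloor n/2\rfloor$ violate (H2) by at least $1$. So some error is $\Omega(1/n)$. The graph $K_{d+2}$ does not embed isometrically, because its matrix $[\cosh(\sqrt\kappa d_{ij})]$ is nonsingular.

Any remaining graph is not complete and has a vertex $v$ of degree at least $3$. We may assume that $v$ has two non-adjacent neighbours; otherwise replace $v$ by a neighbour that is adjacent to a vertex at distance $2$ from $v$. The graph thus contains $v$ and three neighbours, not all mutually adjacent, as an isometric subgraph. In an isometric embedding of this subgraph, two distinct vertices would be midpoints of the same segment, or would extend the same segment by the same length. This is impossible in $\cH_d$. These subgraphs and $K_{d+2}$ form a finite list, and each has positive minimal stress.
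\end{proof}

\subsection{The lower bound}
We use the following known result. There is $\varepsilon_1>0$ such that finding a cut of at least $1-\varepsilon_1$ times the maximum size in a cubic graph is NP-hard. Under ETH, it cannot be done in time $\exp(O(k^{1-c}))$ on $k$ vertices, for any $c>0$. This combines the sparsification lemma \cite{IPZ}, the quasi-linear PCP theorem \cite{Din}, and the L-reductions from Max-3SAT to cubic Max-Cut \cite{PY,AK}. The latter have linear size, since an L-reduction increases the optimum by at most a constant factor and a maximum cut contains at least half of the edges.

For a cubic graph $G$, let $H$ be the graph on $V(G)\cup E(G)$ formed by the cliques $Q_v=\{v\}\cup\{\text{edges at }v\}$. It has $N=\frac52|V(G)|$ vertices and maximum degree $6$. A \emph{packing} is a partition of the vertices of $H$ into cliques. Its \emph{value} is the number of edges inside the parts. Let $X$ be the largest value.

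\begin{lem}\label{lem:pack}
We have $X=|E(G)|+\operatorname{maxcut}(G)$. From a packing of value $X'$, a cut of size at least $X'-|E(G)|$ can be found in polynomial time.
\end{lem}
\begin{proof}
A clique of $H$ lies in some $Q_v$, or consists of the three edges of a triangle of $G$. Assign each part of the first kind to such a $v$, and merge the parts assigned to the same $v$. Dissolve each part of the second kind by moving each of its elements to the part of one of its endpoints; this loses $3$ and gains at least $3$. The packing is now described by an orientation of $G$. If $k_v$ are the in-degrees and $b$ is the number of sources and sinks, its value is
\[\sum_v\binom{k_v+1}{2}=\sum_v(2k_v-1)+b=2|E(G)|-\big(|V(G)|-b\big).\]
Put the sources on one side of a cut and the sinks on the other. Add the other vertices greedily; each creates at most one uncut edge. This gives the required cut.

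Conversely, take a cut with $u$ uncut edges and remove one endpoint of each. Two independent sets remain, and $G$ can be oriented so that they consist of sources and of sinks. This gives a packing of value at least $2|E(G)|-u$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Distances are now taken in curvature $-\kappa$. We let $N\to\infty$, and implied constants may depend on $\kappa$.

\emph{The network.} For distinct vertices of $H$, put $a_{ij}=1$ if they are adjacent, $a_{ij}=-36$ if they are at distance two, and $a_{ij}=0$ otherwise. Then $Y_0:=\sum_{i<j}a_{ij}^2\le20000N$. Let $L=\lceil\sqrt N\log^2N\rceil$ and let $T\ge N^3$ be an integer. Take one terminal for each vertex of $H$. Join any two terminals by a separate path of length $L(38-a_{ij})$, and attach $T$ leaves to each terminal.

The path lengths lie in $[37L,74L]$, so they satisfy the triangle inequality. Leaves at different terminals therefore have distance $L(38-a_{ij})+2$. The network has $n=NT+O(N^2L)$ vertices and diameter at most $150L$.

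\emph{From a packing to an embedding.} Take a packing of value $X$ and a circle of radius $19L$ in a hyperbolic plane. Give the parts equally spaced angles. Place the at most four members of a part at its angle, with offsets $0,1,2,3$ times $e^{-\sqrt\kappa L/2}$. Two points of the circle at angle $\vartheta\in[e^{-\sqrt\kappa L/2},\pi]$ have distance $38L+2\kappa^{-1/2}\log\vartheta+O(1)$. So distances are $37L+O(1)$ within a part and $38L+O(\log N)$ between parts.

Place each leaf at its terminal, and the inner path vertices at the centre. Pairs of leaves contribute $T^2\big(L^2(Y_0-X)+O(NL\log N+N^2\log^2N)\big)$, and all other pairs contribute $O(N^3L^3T)$. Hence
\begin{equation}\label{eq:yes}
\tfrac12\OPT\le T^2L^2\big(Y_0-X+o(N)\big).
\end{equation}

\emph{From an embedding to a packing.} Suppose that an embedding has squared stress at most $(1+\varepsilon_0)\OPT$, where $\varepsilon_0\le1$. Choose one leaf at each terminal, let $x_i$ be its position, and put
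\[w_{ij}=38-\frac{\dist^\kappa(x_i,x_j)-2}{L},\qquad Y=\sum_{i<j}(a_{ij}-w_{ij})^2 .\]
For a random choice of leaves, the mean of $Y$ is at most $\stress^2/(2T^2L^2)$. By the method of conditional expectations and \eqref{eq:yes}, we find a choice with
\begin{equation}\label{eq:Y}
Y\le(1+\varepsilon_0)\big(Y_0-X+o(N)\big).
\end{equation}
In particular, $\sum w_{ij}^2=O(N)$. For distinct $i,j,k,l$, the inequality in (H1) gives
\[w_{ij}\ge\min(w_{ik},w_{jk})-|w_{il}|-|w_{jl}|-|w_{kl}|-c_\kappa/L\]
with a constant $c_\kappa$. Put $\xi_i=\frac2N\sum_{l\ne i}|w_{il}|+c_\kappa/L$. By Cauchy--Schwarz, $\sum_i\xi_i=O(\sqrt N)$. Averaging over $l$, and then over $k$, gives
\begin{equation}\label{eq:ultra}
w_{ij}\ge\min(w_{ik},w_{jk})-\xi_i-\xi_j-\xi_k,\qquad w_{ij}\ge-2\xi_i-2\xi_j-O(N^{-1/2}).
\end{equation}

For $t\in(0,1)$, let $H_t$ consist of the edges of $H$ with $w_{ij}>t$. Delete every vertex $k$ that is the middle of a path $i,k,j$ in $H_t$ whose ends are not adjacent in $H_t$. What remains is a disjoint union of cliques. With the deleted vertices as singletons, it is a packing; let $X_t$ be its value.

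For each such path, either $w_{ij}\le t$, or $i,j$ are at distance two in $H$ and $w_{ij}>t$. Let $P_t$ count the paths $i,k,j$ in $H$ with $w_{ij}\le t<\min(w_{ik},w_{jk})$. Let $R_t$ count the pairs at distance two with $w_{ij}>t$. As $H$ has maximum degree $6$, at most $P_t+6R_t$ vertices are deleted, and
\[|H_t|\le X_t+6P_t+36R_t .\]
Each vertex lies on $O(1)$ paths of length two. So \eqref{eq:ultra} gives $\int_0^1P_t\,dt=O(\sqrt N)$.

Let $\varphi(w)=\int_0^12(1-t)\mathbf 1[w>t]\,dt$. For all real $w$,
\[(1-w)^2\ge1-\varphi(w),\qquad(36+w)^2\ge36^2+36\varphi(w)-72\max(-w,0).\]
Sum the first inequality over the edges of $H$, and the second over the pairs at distance two. By \eqref{eq:ultra}, the negative parts add up to $O(\sqrt N)$. Therefore
\[Y\ge Y_0-\int_0^12(1-t)\big(|H_t|-36R_t\big)dt-O(\sqrt N)\ge Y_0-\max_tX_t-O(\sqrt N).\]
Together with \eqref{eq:Y}, this gives $\max_tX_t\ge X-20000\,\varepsilon_0N-o(N)$.

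\emph{Conclusion.} Only $O(N)$ values of $t$ need to be tried, and it is enough to compute the embedded distances up to an error $1$. We have $\operatorname{maxcut}(G)\ge3N/10$. So for a small absolute $\varepsilon_0$ and large $N$, Lemma~\ref{lem:pack} turns the embedding into a $(1-\varepsilon_1)$-optimal cut in polynomial time.

For (a), take $T=3^{150L}$. The diameter is then at most $\log n$, and $\log n=O(\sqrt N\log^2N)$. An algorithm with running time $\exp(O((\log n)^{2-c}))$ would find the cut in time $\exp(O(N^{1-c/3}))$, including the construction of the network. This contradicts ETH. For (b), take $T=N^{\lceil3/c\rceil}$. The reduction is then polynomial, and the diameter is at most $n^c$ for large $N$.
\end{proof}

\end{document}
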